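# Scale-free Design for Delayed Regulated Synchronization of Discrete-time Multi-agent Systems with an Introspective Root on Arbitrary Rooted Graphs Subject to Unknown Constant Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider delayed regulated synchronization of discrete-time linear multi-agent systems (MAS) to a dynamic reference, under unknown, constant and arbitrarily large communication delays. The existing scale-free design requires a directed tree. We show that every rooted graph can be handled, with no relation among the delays, if the root agent is introspective and measures its error relative to the reference separately. Each agent then follows the reference with the delay of its shortest path. The agents may be heterogeneous and need no additional information exchange. They must be stabilizable, able to track the reference, and either introspective or at most weakly unstable. The protocols are nonlinear, have fixed dimension, tolerate exponentially decaying measurement disturbances and attain any prescribed subexponential rate. If the exosystem has an eigenvalue other than 1 on the unit circle, neither a linear time-invariant protocol nor an exponential rate is possible for this problem.

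## I. Introduction

Synchronization of multi-agent systems (MAS) asks a group of systems to agree on a trajectory using relative measurements. For homogeneous networks the usual goal is state synchronization, and for heterogeneous networks it is output synchronization. A design is *scale-free* if it uses no knowledge of the graph or of the number of agents.

When the relative measurements contain unknown delays, two formulations are common.

1. The outputs are regulated to a constant. A scale-free design for general graphs is given in [2].
2. The reference is dynamic, and each agent follows it with a lag. This is delayed synchronization, studied for passive agents in [3] and for linear agents on trees in [4].

The closest work is that of Nojavanzadeh, Liu, Saberi and Stoorvogel [1], who gave scale-free linear protocols for the second formulation. Their graph must itself be a directed tree, so every agent other than the root has exactly one neighbor. Their protocols exchange internal variables. In the heterogeneous case, all their agents are introspective and right-invertible.

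Other results for dynamic references use more information. The designs in [5], [6] pass explicit messages between neighbors, and for unknown delays [6] assumes that the smallest delay of each link is known. The predictors of [7] need known delays and an acyclic graph. Barkai and Morărescu [8] show that transmission delays can destroy periodic synchronization under standard linear time-invariant (LTI) schemes.

The difficulty beyond trees is that an agent receives a weighted sum of differently delayed copies of the reference. These copies may even cancel. Its measurement does not vanish at synchronization, and its correct value depends on the unknown weights and delays. We let the agents measure this value by means of small pulses in their own outputs. The results are as follows.

- If the root is introspective, delayed regulated synchronization is achieved on every rooted graph, for all constant delays. No additional exchange or common clock is needed. On trees the root need not be introspective (Theorems 1 and 2).
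- The other agents may be heterogeneous and non-introspective, provided they are stabilizable and their exponentially unstable modes are locally observable. Right-invertibility is replaced by a necessary and sufficient condition (Theorem 2).
- The error is $O(e^{-k/g(k)})$ for any prescribed nondecreasing unbounded function $g$.
- If the exosystem has an eigenvalue other than 1 on the unit circle, no LTI protocol works on all rooted graphs. No protocol that tolerates exponentially decaying disturbances converges exponentially on all of them. For identical non-introspective agents, the root's local measurement cannot be dropped (Theorem 3).

On trees, the protocols of [1] remain simpler and converge faster. Our results concern solvability and do not cover persistent noise.

Several ingredients are known. Signaling through the plant goes back to Witsenhausen [9]. Rounds of growing length are used against unknown delay bounds in [10], and the shortest-path recursion is Bellman's [11]. Unsynchronized counters and constant coordinates for the reference appear in [6]. Our change to local times is a version of the delay transformation of [1], [4], and the comparison of delayed and undelayed weight matrices is used in [2].

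### Notations and definitions

A matrix is Schur stable if its eigenvalues lie in the open unit disc. The shift is $(\sigma y)(t)=y(t+1)$. A *persistent signal* is a real sequence on $\mathbb Z$ that is a finite sum of terms $t^d\lambda^t v$ with $|\lambda|=1$. A finite sum of such terms with $|\lambda|\ge1$ tends to zero as $t\to\infty$ only if it is identically zero.

A weighted graph on $\{1,\dots,N\}$ has an edge from $j$ to $i$ if $a_{ij}>0$, and then $j$ is a neighbor of $i$. We take $a_{ii}=0$ and $d_{in}(i)=\sum_j a_{ij}$.

## II. Homogeneous MAS

Consider $N$ identical agents and an exosystem,
$$
x_i(k+1)=Ax_i(k)+Bu_i(k),\quad y_i=Cx_i,\qquad x_r(k+1)=Ax_r(k),\quad y_r=Cx_r, \tag{1}
$$
with $x_i,x_r\in\mathbb R^n$.

**Assumption 1.** $(A,B)$ is stabilizable, $(C,A)$ is detectable, and $A$ has no eigenvalue outside the closed unit disc.

**Definition 1.** $\mathbb G^N$ is the set of weighted graphs in which every node is reachable from node 1, the *root*. Such a graph is a *tree* if each node $i\ge2$ has exactly one neighbor.

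The edges have unknown integer delays $\kappa_{ij}\ge0$, and the reference reaches the root with unknown delay $\kappa_{1r}\ge0$. The agents measure
$$
\begin{aligned}
\bar\zeta_1(k)&=\tfrac12\big(y_1(k)-y_r(k-\kappa_{1r})\big)+w_1(k),\\
\bar\zeta_i(k)&=\sum_j\bar d_{ij}\big(y_i(k)-y_j(k-\kappa_{ij})\big)+w_i(k),\qquad i\ge2,
\end{aligned} \tag{2}
$$
where $\bar d_{ij}=a_{ij}/(2+d_{in}(i))$. The disturbances $w_i$ decay exponentially at an unknown rate. The root uses only its error relative to the reference, which is available to it in [1, eq. (6)], and ignores any incoming edges. For the trees of [1] and $w=0$, (2) is the measurement used there.

Put $\bar d_{1j}=0$, $\ell_1=\frac12$, and $\ell_i=\sum_j\bar d_{ij}$ for $i\ge2$. The matrix
$$
\bar D=I-\operatorname{diag}\{\ell_i\}+[\bar d_{ij}]
$$
is nonnegative. Its first row sums to $\frac12$ and the others to 1. Since every node is reachable from the root, $\bar D$ is Schur stable.

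In this section agents $i\ge2$ have no local measurement $z_i$. The root is *introspective* if it measures $z_1=y_1$.

**Definition 2.** Let $\kappa_{ir}$ be $\kappa_{1r}$ plus the smallest total delay of a path from 1 to $i$. The MAS achieves *delayed regulated state synchronization* if $x_i(k)-x_r(k-\kappa_{ir})\to0$ for all $i$.

On trees this is the definition in [1].

**Problem 1.** Find protocols
$$
x_{c,i}(k+1)=\Phi_i(x_{c,i},\bar\zeta_i,z_i),\qquad u_i=\Psi_i(x_{c,i},\bar\zeta_i,z_i), \tag{3}
$$
depending only on the agent model and on whether the agent is the root, that achieve delayed regulated state synchronization. They must do so for all $N$, all graphs in $\mathbb G^N$, all delays, all exponentially decaying $w$, and all initial conditions of the agents, exosystem, protocols and delay lines.

### A. Protocol design

If $A$ is Schur stable, $u_i=0$ solves the problem, so assume it is not. Let the $n_r$ columns of $\Pi$ be a basis of the spectral subspace of $A$ for the unit circle. Write $A\Pi=\Pi A_r$ and $C_r=C\Pi$. Then $(C_r,A_r)$ is observable. Define
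$$
[c](t)=C_rA_r^tc,\qquad \mathcal Y=\{[c]:c\in\mathbb R^{n_r}\},\qquad (X[c])(t)=\Pi A_r^tc .
$$

Let $\mathcal R$ be the reachable subspace of $(A,B)$. By stabilizability it contains $\operatorname{im}\Pi$. Choose $F$ such that $A+BF$ is nilpotent on $\mathcal R$, and a vector $\eta$ with $\eta^TC_r\ne0$. Since $\eta^TC$ does not vanish on $\mathcal R$, there is a least $\nu\in\{1,\dots,n\}$ with $\eta^TCA^{\nu-1}B\neq0$. Choose a column $G$ with $\eta^TCA^{\nu-1}BG=1$.

Each protocol contains a counter $t=k+o_i$, its *local time*. The initial values $o_i\in\mathbb Z_{\ge0}$ are arbitrary and need not agree. From now on, the signals of an agent are written in its local time.

Fix a nondecreasing unbounded function $g\ge1$. Let $W_0=1$. Put $W_{m+1}=W_m+1$ if $(W_m+1)^4\le\min\{m,g(m)\}$, and $W_{m+1}=W_m$ otherwise. Then
$$
W_m\to\infty,\qquad W_{m+1}/W_m\to1,\qquad W_m^4\le\min\{m,g(m)\}\ \text{ for large } m. \tag{4}
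$$
Set
$$
\varepsilon_m=e^{-m/W_m},\qquad \Lambda_m=4W_m^2+4W_m(W_m+n_r),\qquad T_0=0,\quad T_{m+1}=T_m+\Lambda_m .
$$
*Round* $m$ is the interval $T_m\le t<T_{m+1}$. It has two phases.

- The *quiet phase* consists of the first $4W_m^2$ steps. Put $t_m=T_m+2W_m^2$ and $I_m=\{t:|t-t_m|\le W_m^2\}$.
- The *probing phase* consists of $W_m+n_r$ slots of length $4W_m$. Slot $q$ has center $t_{m,q}=T_m+4W_m^2+(4q-2)W_m$. The first $W_m$ slots are *timing slots*, and the others are *data slots*.

Agent $i$ stores a commanded signal $\alpha_i\in\mathcal Y$, an estimate $\gamma_i\in\mathbb R^{n_r}$ of the reference, and a pulse offset $\theta_i\in\mathbb Z\cup\{\infty\}$.

---

**Protocol 1. Homogeneous MAS**

**Step 1: pre-compensator.** Each agent runs $\chi_i(t+1)=A\chi_i+Bv_i$ with $\chi_i\in\mathcal R$. An agent without local measurement applies $u_i=v_i$. An introspective root uses
$$
\hat x_1(t+1)=A\hat x_1+Bu_1+H(y_1-C\hat x_1),\qquad u_1=v_1-K(\hat x_1-\chi_1),
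$$
with $A-BK$ and $A-HC$ Schur stable.

**Step 2: generating the output.** With $\tilde\chi_i(t)=\chi_i(t)-(X\alpha_i)(t)$, apply
$$
v_i=\begin{cases}F\tilde\chi_i&\text{in the quiet phase},\\ G\,(\pi_i-\eta^TCA^\nu\tilde\chi_i)&\text{in the probing phase.}\end{cases} \tag{5}
$$
In slot $q$, $\pi_i(t)=0$ unless $t+\nu=t_{m,q}+\theta_i$. At that time, $\pi_i$ equals $\varepsilon_m$ in a timing slot, and $\varepsilon_m$ times entry $q-W_m$ of $\gamma_i$ in a data slot.

**Step 3: reading the measurement.** Let $b_i\in\mathcal Y$ be the least-squares fit to $\bar\zeta_i$ on $I_m$, using a pseudoinverse if it is not unique. For $|s|\le W_m$, put
$$
h_{i,q}(s)=\varepsilon_m^{-1}\,\eta^T(\bar\zeta_i-b_i)(t_{m,q}+s).
$$
Let $h_i(s)\in\mathbb R^{n_r}$ collect these values over the data slots.

**Step 4: updates.** An agent $i\ge2$ begins each round with $\theta_i=\infty$. At the end of timing slot $q$ it sets
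$$
\theta_i\leftarrow\min\big(\{\theta_i\}\cup\{s:|s|\le W_m,\ h_{i,q}(s)<-1/W_m\}\big). \tag{6}
$$
At the end of the round it sets
$$
\beta_i=\sum_{|s|\le W_m}A_r^{-s}h_i(s),\qquad \alpha_i\leftarrow\alpha_i-b_i+[\beta_i],\qquad \gamma_i\leftarrow\gamma_i-\sum_{|s|\le W_m}h_i(s). \tag{7}
$$
The root uses $\theta_1=0$, $\beta_1=0$ and $\alpha_1\leftarrow\alpha_1-b_1$. It defines $\gamma_1$ by $[\gamma_1]=\alpha_1$ if it is introspective, and $\gamma_1=0$ otherwise.

---

Signals in $\mathcal Y$ are stored by their coordinates. The fit, the minimum and the sums can be accumulated sample by sample, and the schedule is a function of the counter. Hence the protocol has the form (3), with a dimension independent of the network and the delays. One state variable is the unbounded counter.

**Theorem 1.** *Consider the MAS (1), (2) under Assumption 1. If the root is introspective, Protocol 1 solves Problem 1, and*
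$$
x_i(k)-x_r(k-\kappa_{ir})=O\big(e^{-k/g(k)}\big),\qquad i=1,\dots,N.
$$
*On trees the same conclusion holds without an introspective root. The implied constant may depend on the network, the disturbances and the initial conditions.*

*Proof of Theorem 1.* Call a sequence *geometric* if it is $O(\rho^m)$ for some $\rho<1$. Write $\simeq$ for equality up to a geometric term, uniformly over the times considered in round $m$. A superscript $m$ denotes a value in round $m$.

Exponentially decaying signals are geometric, because $T_m\ge m$. Geometric sequences remain geometric when multiplied by a polynomial in $m$ or by $\varepsilon_m^{-1}=e^{o(m)}$.

In a finite-dimensional shift-invariant space of persistent signals, a fixed number of consecutive samples determines the signal, and $\|\sigma^t\|$ grows polynomially in $|t|$. Also $T_m=O(m^2)$. Hence a sequence in such a space is geometric in a fixed norm if and only if it is geometric on $I_m$, and it is then geometric on the whole round. In particular, the least-squares fit of geometric data is geometric.

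**(a) Local times.** At local time $t$, agent $i$ receives $y_j(t-\delta_{ij})$, where $\delta_{ij}=\kappa_{ij}+o_i-o_j$. These numbers may be negative, but their sum around any cycle is nonnegative. The least $\delta$-length of a path from 1 to $i$ is
$$
\theta_i^*=\kappa_{ir}-\kappa_{1r}+o_i-o_1 .
$$
Let $[c^*]$ be the persistent part of $y_r(k-\kappa_{1r})$ in the root's local time. In the local time of agent $i$, the persistent part of $y_r(k-\kappa_{ir})$ is then $y_i^*=[A_r^{-\theta_i^*}c^*]$.

Let $\Delta$ bound all $|\delta_{ij}|$. We consider only $m$ so large that every agent executes the whole round and $W_m\ge(N+1)\Delta+n$.

**(b) Outputs during a round.** The difference $x_i-\chi_i$ does not depend on $v_i$. It is a free motion of $A$, except at an introspective root, where it decays exponentially. Thus
$$
y_i\simeq\alpha_i^m+f_i+C\tilde\chi_i \tag{8}
$$
for a fixed unknown $f_i\in\mathcal Y$, and $f_1=0$ at an introspective root.

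Within a round, $\tilde\chi_i\in\mathcal R$ and $\tilde\chi_i(t+1)=A\tilde\chi_i+Bv_i$. By the choice of $F$, we have $\tilde\chi_i(t)=0$ for $T_m+n\le t\le T_m+4W_m^2$. In the probing phase, (5) and the definition of $\nu$ give $\eta^TC\tilde\chi_i(t+\nu)=\pi_i(t)$, while the first $\nu$ values of $\eta^TC\tilde\chi_i$ vanish. So in this phase $\eta^TC\tilde\chi_i$ consists exactly of the prescribed pulses at the times $t_{m,q}+\theta_i$. Each finite $\theta_i$ satisfies $|\theta_i|\le W_m$, so the command and the pulse lie in the same slot.

Define
$$
e_i^m=\alpha_i^m+f_i-y_i^*,\qquad M_i=\sum_j\bar d_{ij}\big(A_r^{-\theta_i^*}-A_r^{-\theta_j^*-\delta_{ij}}\big).
$$
The persistent signals in (8), together with the reference, contribute to $\bar\zeta_i$ the signal
$$
\varphi_i^m=\ell_ie_i^m-\sum_j\bar d_{ij}\sigma^{-\delta_{ij}}e_j^m+[M_ic^*]. \tag{9}
$$
For $t\in I_m$, both $\tilde\chi_i(t)$ and $\tilde\chi_j(t-\delta_{ij})$ vanish. Hence $\bar\zeta_i\simeq\varphi_i^m$ on $I_m$. The geometric terms here come only from fixed decaying signals, and do not depend on the sizes of $\alpha_j^m$ or $\gamma_j^m$.

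**(c) The fit.** Since $\varphi_i^m\in\mathcal Y$,
$$
b_i^m\simeq\varphi_i^m . \tag{10}
$$

**(d) Timing slots.** Pulses from other slots arrive at distance at least $3W_m-\Delta>W_m$ from $t_{m,q}$. By (8) and (10), for $i\ge2$,
$$
h_{i,q}(s)\simeq\sum_j\bar d_{ij}\big(\mathbf 1\{s=\theta_i\}-\mathbf 1\{s=\theta_j+\delta_{ij}\}\big),
$$
where the offsets are those used in slot $q$. For $s\ne\theta_i$, the right side is either zero or at most $-\bar d_{\min}$, where $\bar d_{\min}$ is the smallest positive $\bar d_{ij}$. The threshold $1/W_m$ tends to zero and dominates every geometric sequence. Thus, for large $m$ and $s\ne\theta_i$, the test in (6) succeeds exactly when $s=\theta_j+\delta_{ij}$ for some neighbor $j$. Its outcome at $s=\theta_i$ does not affect (6).

By induction, after slot $q$ the offset $\theta_i$ is the least $\delta$-length of a walk from 1 to $i$ with at most $q$ edges. Indeed, cycles have nonnegative length, so each finite minimum is attained by a simple path. Every next arrival therefore satisfies $|\theta_j+\delta_{ij}|\le N\Delta\le W_m$, and (6) is the recursion $\theta_i\leftarrow\min\{\theta_i,\min_j(\theta_j+\delta_{ij})\}$. Once $W_m\ge N$, all data slots use $\theta_i=\theta_i^*$.

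**(e) Data slots.** In the same way, for $i\ge2$,
$$
h_i(s)\simeq\sum_j\bar d_{ij}\big(\gamma_i^m\mathbf 1\{s=\theta_i^*\}-\gamma_j^m\mathbf 1\{s=\theta_j^*+\delta_{ij}\}\big).
$$
Hence (7) gives
$$
\gamma_i^{m+1}\simeq(1-\ell_i)\gamma_i^m+\sum_j\bar d_{ij}\gamma_j^m,\qquad
\beta_i^m\simeq\sum_j\bar d_{ij}\big(A_r^{-\theta_i^*}\gamma_i^m-A_r^{-\theta_j^*-\delta_{ij}}\gamma_j^m\big). \tag{11}
$$
At the root, (9) and (10) give $e_1^{m+1}\simeq\frac12e_1^m$, so $e_1^m\simeq0$. Thus $\gamma_1^m\simeq\gamma^*$, where $\gamma^*=c^*$ if the root is introspective and $\gamma^*=0$ otherwise.

The submatrix of $\bar D$ on $\{2,\dots,N\}$ is Schur stable. So (11) yields $\gamma_i^m\simeq\gamma^*$, and then $\beta_i^m\simeq M_i\gamma^*$. On a tree, $\theta_i^*=\theta_j^*+\delta_{ij}$ for the only neighbor $j$, so $M_i=0$. Under either hypothesis of the theorem,
$$
\beta_i^m\simeq M_ic^*. \tag{12}
$$

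**(f) Convergence.** By (7), (9), (10) and (12),
$$
e_i^{m+1}\simeq(1-\ell_i)e_i^m+\sum_j\bar d_{ij}\sigma^{-\delta_{ij}}e_j^m .
$$
On $\mathcal Y$ the shift acts as $A_r$. Triangularizing $A_r$ makes this recursion block triangular. Its diagonal blocks are $I-\operatorname{diag}\{\ell_i\}+[\bar d_{ij}\lambda^{-\delta_{ij}}]$ with $|\lambda|=1$. Each has entrywise modulus $\bar D$ and is therefore Schur stable. Hence $e_i^m\simeq0$.

**(g) Rate.** In the probing phase, $\tilde\chi_i$ starts from zero and obeys a fixed linear system with input $O(\varepsilon_m)$. It is therefore $O(R^{\Lambda_m}\varepsilon_m)$ for some $R>1$. By (4), $\Lambda_m=O(W_m^2)$ and $m/W_m\ge W_m^3$, so this bound is $O(\varepsilon_m^{1/2})$.

At the next round boundary, the update of $\alpha_i$ changes $\tilde\chi_i$ by a geometric term, and $\tilde\chi_i$ then vanishes within $n$ steps. Since $\varepsilon_m\le 3\varepsilon_{m+1}$, we have $\tilde\chi_i=O(\varepsilon_m^{1/2})$ throughout round $m$. Geometric terms are also $O(\varepsilon_m^{1/2})$.

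If $k+o_i$ lies in round $m$ and $k$ is large, then $m\le k<(m+1)\Lambda_m$. For some $c>0$ and all large $k$,
$$
\frac{m}{2W_m}\ge\frac{ck}{W_m^3}\ge\frac{ck}{g(m)^{3/4}}\ge\frac{k}{g(k)} .
$$
Thus $\varepsilon_m^{1/2}\le e^{-k/g(k)}$. The state error equals $Xe_i^m+\tilde\chi_i$ up to an exponentially decaying term, which completes the proof. ∎

## III. Heterogeneous MAS

Now consider non-identical agents
$$
x_i(k+1)=A_ix_i(k)+B_iu_i(k),\qquad y_i=C_ix_i\in\mathbb R^p,\qquad z_i=C_i^zx_i, \tag{13}
$$
coupled through (2). The exosystem is $x_r(k+1)=A_rx_r(k)$, $y_r=C_rx_r$, of order $n_r\ge1$. We define $[c]$, $\mathcal Y$ and $\eta$ from $(C_r,A_r)$ as before. Agent $i$ is *introspective* if $(C_i^z,A_i)$ is detectable. We allow $C_i^z=0$.

**Problem 2.** Find protocols (3), depending only on the agent's own model, the exosystem model and whether the agent is the root, such that $y_i(k)-y_r(k-\kappa_{ir})\to0$ for all $i$. This must hold for all networks, delays, disturbances and initial conditions admitted in Problem 1.

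**Assumption 2.** Each $(A_i,B_i)$ is stabilizable, and $(C_i^z,A_i)$ has no unobservable eigenvalue outside the closed unit disc.

**Assumption 3.** $(C_r,A_r)$ is observable, and the spectrum of $A_r$ lies on the unit circle.

The second part of Assumption 2 holds for every introspective agent. It also holds, with no local measurement, for every agent that is *at most weakly unstable*, meaning that its poles lie in the closed unit disc.

**Definition 3.** Agent $i$ *can track* a signal $\alpha$ if some initial state and input give $y_i-\alpha\to0$.

### A. Architecture of the protocol

The protocol has two modules.

1. A pre-compensator removes the exponentially unstable free motions of the agent. Free motions on the unit circle may remain.
2. The scheme of Protocol 1 runs in a signal space that contains both the reference and these remaining motions.

The agents are not homogenized. Each therefore receives modes from its neighbors that its own signal space does not contain. The main task is to show that these modes disappear fast enough for the pulses to be read.

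### B. Protocol design

The first lemma provides the feedforward terms, by a standard Smith form argument.

**Lemma 1.** *Let $(A_i,B_i)$ be stabilizable with reachable subspace $\mathcal R_i$. If agent $i$ can track a persistent signal $\alpha$, there are persistent signals $x,u$ with $\sigma x=A_ix+B_iu$, $C_ix=\alpha$ and $x(t)\in\mathcal R_i$. A right-invertible agent can track every persistent signal.*

*Proof of Lemma 1.* Take unimodular real polynomial matrices $E_1,E_2$ with
$$
E_1(z)\begin{pmatrix}zI-A_i&-B_i\\C_i&0\end{pmatrix}E_2(z)=\begin{pmatrix}\Sigma(z)&0\\0&0\end{pmatrix},
$$
where $\Sigma$ is diagonal with nonzero diagonal entries. Partition $E_1(\sigma)\binom{0}{\alpha}=\binom{\omega_1}{\omega_2}$ accordingly.

For any output $y$ of the agent, the lower block of $E_1(\sigma)\binom0y$ vanishes. Taking $y-\alpha\to0$ gives $\omega_2\to0$, and hence $\omega_2=0$. For a right-invertible agent this block is absent, whatever $\alpha$ is.

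Each factor $\sigma-z$ maps the space of polynomial multiples of $\lambda^t$ onto itself. So $\Sigma(\sigma)\omega=\omega_1$ has a persistent solution, after taking real parts. Then $\binom xu=E_2(\sigma)\binom\omega0$ satisfies the two equations. The image of $x$ modulo $\mathcal R_i$ is persistent and obeys a Schur stable system, so it is zero. ∎

The second lemma shows that the iteration remains stable when each agent fits only its own modes.

**Lemma 2.** *Let $\mathcal V_1,\dots,\mathcal V_N$ be finite-dimensional shift-invariant spaces of persistent signals in $\mathbb R^p$. Let $P_i^m$ be the least-squares projection onto $\mathcal V_i$ over $I_m$. If $e_i^m\in\mathcal V_i$ and*
$$
e_i^{m+1}\simeq(1-\ell_i)e_i^m+\sum_j\bar d_{ij}P_i^m\sigma^{-\delta_{ij}}e_j^m, \tag{14}
$$
*then $e_i^m\simeq0$ for all $i$.*

*Proof of Lemma 2.* Complexify all spaces. Fix a finite set of points $\lambda$ on the unit circle and a degree bound that cover every $\mathcal V_i$. In round $m$, represent a signal by the vector polynomials $J_me=(\psi_\lambda)_\lambda$ defined by
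$$
e(t)=\sum_\lambda\lambda^t\,\psi_\lambda\!\Big(\frac{t-t_m}{W_m^2}\Big).
$$
The norms of $J_m$ and $J_m^{-1}$ grow at most polynomially in $m$. In these coordinates we have three limits as $m\to\infty$.

- The averaged inner product on $I_m$ tends to $\sum_\lambda\frac12\int_{-1}^1\psi_\lambda(x)^*\tilde\psi_\lambda(x)\,dx$. Terms with equal $\lambda$ are Riemann sums, and the others are $O(W_m^{-2})$ by summation by parts.
- The operator $\sigma^{-\delta}$ tends to multiplication of $\psi_\lambda$ by $\lambda^{-\delta}$.
- The map $J_{m+1}J_m^{-1}$ tends to $\psi_\lambda(x)\mapsto\psi_\lambda(x+8)$, since $W_{m+1}/W_m\to1$ and $(t_{m+1}-t_m)/W_m^2\to8$.

Next we find the limit of $P_i^m$. By shift invariance, $\mathcal V_i=\bigoplus_\lambda\lambda^t\mathcal Q_{i\lambda}$, where each $\mathcal Q_{i\lambda}$ is a space of vector polynomials invariant under integer translations. Let $Z_{i\lambda d}\subset\mathbb C^p$ consist of the coefficients of $t^d$ in its members of degree at most $d$. Taking differences shows that $Z_{i\lambda,d+1}\subset Z_{i\lambda d}$.

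Choose a basis of $\mathcal Q_{i\lambda}$ whose members of degree $d$ have leading coefficients forming a basis of $Z_{i\lambda d}$. As $\psi$ ranges over these bases, the signals $\lambda^tW_m^{-2\deg\psi}\psi(t-t_m)$ form a basis of $\mathcal V_i$. Their coordinates converge to the leading monomials of the $\psi$, which are linearly independent. For each $\lambda$ these limits span
$$
\bigoplus_dx^dZ_{i\lambda d}=\bigoplus_dL_d(x)Z_{i\lambda d},
$$
where $L_d$ is the Legendre polynomial of degree $d$. The equality follows from the nesting of the $Z_{i\lambda d}$.

By the Gram matrix formula for a projection, $J_mP_i^mJ_m^{-1}$ converges to the orthogonal projection onto the span of these limits. That projection acts on the $d$th Legendre coefficient of $\psi_\lambda$ as the Euclidean projection $Q_{i\lambda d}$ onto $Z_{i\lambda d}$.

The matrix of (14) in the coordinates $J_m$ therefore has a limit. Translation maps $L_d$ to $L_d$ plus terms of lower degree, so the limit is block triangular in $d$. Its diagonal blocks are
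$$
(v_i)_i\mapsto\Big((1-\ell_i)v_i+\sum_j\bar d_{ij}\lambda^{-\delta_{ij}}Q_{i\lambda d}v_j\Big)_i .
$$
The vector of Euclidean norms of the image is bounded entrywise by $\bar D(\|v_i\|)_i$. Hence the limit is Schur stable.

In a suitable norm, the recursion is thus a uniform contraction for large $m$, with a geometric input. So $J_me_i^m$ is geometric, and therefore so is $e_i^m$. ∎

For the design, suppose that every agent can track every signal in $\mathcal Y$.

---

**Protocol 2. Heterogeneous MAS**

**Step 1: pre-compensator.** Choose $K_i$ with $A_i-B_iK_i$ Schur stable. Choose $H_i$ such that $A_i-H_iC_i^z$ has its spectrum in the closed unit disc, and is Schur stable if the agent is introspective. With $\chi_i\in\mathcal R_i$, run
$$
\begin{aligned}
\hat x_i(t+1)&=A_i\hat x_i+B_iu_i+H_i(z_i-C_i^z\hat x_i),\\
\chi_i(t+1)&=A_i\chi_i+B_iv_i,\qquad u_i=v_i-K_i(\hat x_i-\chi_i).
\end{aligned}
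$$
The pair $(x_i-\hat x_i,\ \hat x_i-\chi_i)$ then obeys the autonomous system with matrix
$$
\begin{pmatrix}A_i-H_iC_i^z&0\\H_iC_i^z&A_i-B_iK_i\end{pmatrix}.
$$
Let $\mathcal F_i$ be the space of persistent parts of its outputs $C_i(x_i-\chi_i)$, and put $\mathcal V_i=\mathcal Y+\mathcal F_i$.

**Step 2: feedforward.** Apply Lemma 1 to a basis of $\mathcal V_i$. This gives linear maps $X_i,U_i$ from $\mathcal V_i$ to persistent signals, with
$$
\sigma X_i\alpha=A_iX_i\alpha+B_iU_i\alpha,\qquad C_iX_i\alpha=\alpha,\qquad (X_i\alpha)(t)\in\mathcal R_i .
$$

**Step 3: generating the output.** Choose $F_i,\nu_i,G_i$ for $(A_i,B_i,C_i)$ as in Section II. Let $\alpha_i\in\mathcal V_i$ and $\tilde\chi_i=\chi_i-X_i\alpha_i$. Use (5) with these data, and add $(U_i\alpha_i)(t)$ to $v_i$.

**Step 4: reading and updates.** Use Steps 3 and 4 of Protocol 1, with the fit $b_i$ taken in $\mathcal V_i$.

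---

These steps are well defined. Taking $v_i=0$ and $\chi_i=0$ shows that the agent can track all of $\mathcal F_i$, and hence all of $\mathcal V_i$. The integer $\nu_i$ exists, since otherwise $\eta^TC_i$ would vanish on $\mathcal R_i$, and Step 2 would give $\eta^TC_r=0$. An introspective root has $\mathcal F_1=0$, so $\gamma_1$ is defined. The schedule and $\eta$ depend only on $g$ and the exosystem.

**Theorem 2.** *Consider the MAS (13), (2) under Assumptions 2 and 3, with an introspective root. Problem 2 is solvable if and only if every agent can track every output of the exosystem. In that case Protocol 2 solves it, and*
$$
y_i(k)-y_r(k-\kappa_{ir})=O\big(e^{-k/g(k)}\big),\qquad i=1,\dots,N.
$$
*On trees the same conclusions hold without an introspective root.*

*Proof of Theorem 2.* Since $A_r$ is invertible, $y_r(\cdot-\kappa_{ir})$ ranges over all of $\mathcal Y$. This proves necessity.

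For sufficiency, take $n$ to be the largest agent order. Parts (a) and (b) of the proof of Theorem 1 apply, now with $f_i\in\mathcal F_i$ and $e_i^m\in\mathcal V_i$. Indeed, Step 1 gives (8), and the feedforward term cancels in the equation for $\tilde\chi_i$.

Part (c) needs a new argument, because $\varphi_i^m$ need not belong to $\mathcal V_i$. At first we know only that $b_i^m\simeq P_i^m\varphi_i^m$. For large $m$, $P_i^m$ is the identity on $\mathcal V_i\supset\mathcal Y$. So (7) and (9) give
$$
e_i^{m+1}\simeq(1-\ell_i)e_i^m+\sum_j\bar d_{ij}P_i^m\sigma^{-\delta_{ij}}e_j^m+[\beta_i^m-M_ic^*]. \tag{15}
$$

Let $\hat e_i^m$ solve (15) with exact equality and the same $\beta_i^m$, starting from zero in some large round. The last term of (15) lies in $\mathcal Y$, whatever the value of $\beta_i^m$. By induction, $\hat e_i^m\in\mathcal Y$. The differences $e_i^m-\hat e_i^m$ satisfy (14), so they are geometric by Lemma 2.

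By (9), $\varphi_i^m$ is therefore an element of $\mathcal Y$ plus a geometric term. Hence $P_i^m\varphi_i^m\simeq\varphi_i^m$, which proves (10).

Parts (d) and (e) use only (a), (b) and (10), so (12) follows. Now (15) reduces to (14), and Lemma 2 gives $e_i^m\simeq0$. By (8), the output error is $e_i^m+C_i\tilde\chi_i$ up to a geometric term. The estimates of part (g) complete the proof. ∎

**Remark 1.** By Lemma 1, Theorem 2 covers all agents admitted in [1, Theorem 3]. The proof also shows that $x_i$ approaches a persistent signal. Thus zeros outside the unit disc cause no exponential growth of the state.

If a common clock is available, the lags between agents can be removed.

**Corollary 1.** *Under the hypotheses of Theorem 1, or the solvability hypotheses of Theorem 2, let the root be introspective and let all counters start from the same value. Fix $\theta_i=0$ and omit the timing pulses. The resulting protocol is linear time-varying, and the error bound holds with every $\kappa_{ir}$ replaced by $\kappa_{1r}$.*

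*Proof of Corollary 1.* Repeat the proof with $\theta_i^*=0$ and without part (d). Since $o_i=o_1$, the target $y_i^*=[c^*]$ is the persistent part of $y_r(k-\kappa_{1r})$. All remaining operations are linear, with coefficients that depend on the counter. ∎

## IV. Limitations of scale-free protocols

In this section we also allow the localized information exchange of [1],
$$
\hat\zeta_i(k)=\ell_i\xi_i(k)-\sum_j\bar d_{ij}\xi_j(k-\hat\kappa_{ij}),
$$
where $\xi_i$ is a function of $x_{c,i}$. All agents other than the root have the same model, so they use the same protocol.

**Theorem 3.** *Suppose that $A_r$ has an eigenvalue $\lambda\ne1$, in the setting of Assumption 1 or of Assumption 3. Even with localized information exchange, the following hold.*

1. *If no agent has a local measurement, no protocol solves Problem 1, even for $w=0$.*
2. *Whatever the local measurements, there are a four-agent network and a reference on which no protocol solving Problem 1 or 2 makes the output errors decay exponentially.*
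3. *Whatever the local measurements, no finite-dimensional LTI protocol solves Problem 1 or 2, even for $w=0$.*

*Proof of Theorem 3.* Take the reference $x_r^0(k)=\operatorname{Re}(\lambda^kv)$, where $v$ is an eigenvector of the exosystem, chosen real if $\lambda=-1$. By observability, its output is not zero.

We use a *diamond* network. The root feeds two relays with unit weights and unit delays, and $\kappa_{1r}=1$. Relay $a\in\{1,2\}$ feeds a last agent with weight $\omega_a>0$ and delay $\tau_a$, where $\omega_1+\omega_2=1$. All $\hat\kappa_{ij}$ equal 1.

*Part 1.* Take $\tau=(1,2)$ and equal weights. To any closed-loop trajectory add the following free motions: $x_r^0(k)$ at the exosystem, $x_r^0(k-1)$ at the root, $x_r^0(k-2)$ at the relays, and $\frac12\big(x_r^0(k-3)+x_r^0(k-4)\big)$ at the last agent.

No measurement changes, so the result is again a closed-loop trajectory. The error of the last agent changes by $\frac12\big(x_r^0(k-4)-x_r^0(k-3)\big)$, which does not tend to zero. The two trajectories cannot both synchronize.

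*Part 2.* There are two choices $(\omega,\tau)$ and $(\omega',\tau')$ with
$$
\sum_a\omega_a\lambda^{-\tau_a}=\sum_b\omega_b'\lambda^{-\tau_b'},\qquad \lambda^{-\min\tau}\ne\lambda^{-\min\tau'} . \tag{16}
$$
If $\lambda$ has order $P\in\{2,3\}$, take equal weights, $\tau=(1,2)$ and $\tau'=(1+P,2)$. Otherwise $\lambda^{-1},\dots,\lambda^{-4}$ are four distinct points of the circle. Split them into two crossing chords, and take the weights of the intersection point.

Consider a trajectory of the diamond $(\omega,\tau)$ with $w=0$ and reference $x_r^0$. Build a second network with four relays $(a,b)$, each fed by the root as before. Relay $(a,b)$ feeds the last agent with weight $\omega_a\omega_b'$ and delay $\tau_b'$. Give it the trajectory of relay $a$, whose output we denote by $y_{(a)}$. Keep the trajectories of the root and the last agent.

All signals $\hat\zeta_i$ are unchanged. The measurement of the last agent is also unchanged if we apply there the disturbance
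$$
w(k)=\frac13\sum_a\omega_a\Big(\sum_b\omega_b'\,y_{(a)}(k-\tau_b')-y_{(a)}(k-\tau_a)\Big). \tag{17}
$$
We thus obtain a closed-loop trajectory of the second network. By the first relation in (16), the reference cancels in (17). So $w$ is a finite combination of delayed relay errors $y_{(a)}(k)-y_r(k-2)$.

If the errors in the diamond decay exponentially, $w$ is admissible. But the last agent follows $y_r(k-2-\min\tau)$, whereas the second network requires $y_r(k-2-\min\tau')$. By the second relation in (16), these differ by a nonzero persistent signal. This is a contradiction.

*Part 3.* For an LTI protocol, the diamond with its exosystem and delay lines is a finite-dimensional autonomous linear system. Project a trajectory with reference $x_r^0$ onto the spectral subspace for $|z|\ge1$. This leaves the reference unchanged.

If the protocol solves the problem, the output errors of the projected trajectory tend to zero. They contain no decaying mode, so they vanish identically. Then (17) is zero for all large $k$. Restarting the second network at such a time gives the contradiction of Part 2 with $w=0$. ∎

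**Remark 2.** For any protocol that solves the problem, (17) tends to zero. Under the hypothesis of Theorem 3, therefore, no protocol tolerates all disturbances that merely tend to zero.

## V. Numerical Example

The quantities below are computed from the formulas above.

### Example 1. Homogeneous MAS

Let
$$
A=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad C=\begin{pmatrix}1&0\end{pmatrix},
$$
and let the root measure $y_1$. We may take $\eta=1$, $\nu=2$, $G=1$ and $F=(1\ \ 0)$.

Consider three agents with unit weights and delays $\kappa_{1r}=1$, $\kappa_{21}=1$, $\kappa_{31}=4$, $\kappa_{32}=1$ and $\kappa_{23}=2$. The graph has a cycle and paths of unequal delay. The lags are $\kappa_{2r}=2$ and $\kappa_{3r}=3$.

With equal counters and large $m$, the offsets are $(0,1,4)$ after the first timing slot and $(0,1,2)$ after the second. We obtain $M_2=-\frac14(A+I)$ and $M_3=-\frac12I$.

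At synchronization, the two signals arriving at agent 3 sum to $y_r(k-5)+y_r(k-3)=0$. The reference thus cancels in what this agent receives. By Theorem 1, its state still approaches $x_r(k-3)$.

### Example 2. Heterogeneous MAS

Keep this network and exosystem. Let the agents be minimal realizations of
$$
\frac1{z-2},\qquad\frac{z-2}{(z-1)^2},\qquad\frac1{z+1},
$$
where only the root measures its own output. Then $\mathcal V_1=\mathcal Y$, $\mathcal V_2=\mathcal Y+\operatorname{span}\{1,t\}$ and $\mathcal V_3=\mathcal Y+\operatorname{span}\{(-1)^t\}$. All three agents are right-invertible, so Theorem 2 gives output synchronization with lags $1,2,3$.

## References

[1] D. Nojavanzadeh, Z. Liu, A. Saberi and A. A. Stoorvogel. Scale-free design for delayed regulated synchronization of homogeneous and heterogeneous discrete-time multi-agent systems subject to unknown non-uniform and arbitrarily large communication delays. arXiv:2007.03478, 2020.

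[2] Z. Liu, D. Nojavanzadeh, A. Saberi and A. A. Stoorvogel. State synchronization of discrete-time multi-agent systems in presence of unknown nonuniform communication delays: a scale-free protocol design. arXiv:2102.05798, 2021.

[3] N. Chopra and M. W. Spong. Output synchronization of nonlinear systems with time delay in communication. *Proc. IEEE Conference on Decision and Control*, 2006.

[4] Z. Liu, A. Saberi, A. A. Stoorvogel and R. Li. Delayed state synchronization of continuous-time multi-agent systems in the presence of unknown communication delays. arXiv:1903.05794, 2019.

[5] A. Abdessameud and A. Tayebi. Cooperative output regulation of linear multi-agent systems with communication constraints. arXiv:1610.01461, 2016.

[6] S. Han, B. Hou and C. J. Ong. Output consensus on periodic references for constrained multi-agent systems under a switching network. arXiv:2601.03767, 2026.

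[7] Q. Fang, M. Diagne and Y. Zhu. When classical predictors fail: an exact network outflow predictor for heterogeneous multi-agent systems with communication delays. arXiv:2512.24735.

[8] G. Barkai and I.-C. Morărescu. How network perturbations distort agreement trajectories in LTI multi-agent systems. arXiv:2607.18913, 2026.

[9] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6(1):131–147, 1968.

[10] C. Dwork, N. Lynch and L. Stockmeyer. Consensus in the presence of partial synchrony. *Journal of the ACM*, 35(2):288–323, 1988.

[11] R. Bellman. On a routing problem. *Quarterly of Applied Mathematics*, 16(1):87–90, 1958.
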